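# Asymptotically Tight Speedup Bounds for Packet Scheduling with Deadlines in a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

A switch stores weighted packets with deadlines in a single buffer of size $B\ge2$. We ask how many packets per step an online algorithm must be able to send in order to keep up with an offline optimum that has the same buffer and sends one packet per step. For competitive ratio exactly 1, the answer is $(1+o(1))\log_2B$ as $B\to\infty$. For ratio $1+\epsilon$ with $0<\epsilon\le1/4$, it is $\Theta(\min\{\log B,\log\log(1/\epsilon)\})$. Our algorithms are deterministic, and the lower bounds also hold for randomized algorithms. The second result includes the infinite buffer, where the best previous upper bound known to us is $O(\log(1/\epsilon))$.

## 1 Introduction

In the *bounded delay* model [5, 10], packets with weights and deadlines reach a switch online. One packet can be sent in each time step, and the goal is to maximize the total weight sent on time. If the buffer is infinite, the optimal deterministic competitive ratio is $\phi\approx1.618$ [5, 13]. Finite buffers were studied by Azar and Levy [1] and by Li [12]. For a single buffer of size $B$, Fung [4] gave the 2-competitive algorithm GRQ.

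One way to make up for not knowing the future is to use a faster link [9]. An algorithm has *speed* $k$ if it may send $k$ packets per step, while the optimum still sends one. For the infinite buffer, Jeżabek [7] obtained ratio $1+1/(2^k-1)$ at speed $k$ and showed that no constant speed gives ratio 1. He also showed that speed 2 gives ratio 1 if deadlines are agreeable [8].

The same question has been studied for preemptive jobs of arbitrary length on one processor, whose values per unit length differ by a factor of at most $\alpha$. There, ratio 1 is possible at speed $O(\log\alpha)$ [11] and requires speed $\Omega(\log\log\alpha)$ [3].

In this paper we determine the speed needed with a single buffer of size $B\ge2$, for arbitrary weights and deadlines. The online algorithm gets no extra buffer space.

* The least speed that allows ratio 1 is $(1+o(1))\log_2B$. So with a finite buffer, a faster link makes up completely for not knowing the future.
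* For $0<\epsilon\le1/4$, the least speed that allows ratio $1+\epsilon$ is $\Theta(\min\{\log B,\log\log(1/\epsilon)\})$. This includes $B=\infty$, where the best ratio at speed $k$ is therefore $1+2^{-2^{\Theta(k)}}$ as $k\to\infty$.

Both statements hold for deterministic and for randomized algorithms. Our method also gives ratio 1 at speed $O(\log\log\alpha)$ for preemptive jobs without a buffer limit, which matches the lower bound of [3]. The constants in the doubly logarithmic bounds are large, so for an infinite buffer and small $k$ the bound of [7] remains better.

Several ingredients are borrowed. Charging the packets lost in an overflow to the $B$ packets that fill the buffer follows the forward charges of [4]. Counting packets above each weight threshold is in the spirit of [2], and aligning windows to powers of two is standard. Our lower bounds are quantitative relatives of those in [3, 7], and we do not claim their method as new.

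## 2 The Batch Algorithm

Running a greedy algorithm faster does not help much. Suppose $B>k$, and $k$ packets of weight 1 with distant deadlines arrive together with a slightly lighter packet that must leave at once. Sending the $k$ heaviest packets loses a factor close to $1+1/k$.

We therefore group packets by the length of their windows and reserve part of the link for each group. Each group admits only a limited number of packets. This limit grows by one in every step, so that a burst which is lost in an overflow cannot block later arrivals.

**Notation.** The steps are $1,2,\dots$ and the input is finite. A packet $p$ has a weight $w(p)>0$ and a *window* $[r(p),d(p)]$. In the arrival stage of a step, the algorithm sees the new packets and discards packets until at most $B$ are stored. In the transmission stage, an algorithm of speed $k$ sends up to $k$ stored packets. We allow $2\le B\le\infty$.

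OPT is an optimal offline schedule with speed 1 and buffer size $B$. An algorithm is $c$-competitive if the weight sent by OPT is at most $c$ times its own expected weight. Logarithms are to base 2.

We use the standard property of earliest-deadline-first scheduling (EDF) [6]. Suppose each item has an interval of steps and is known when its interval starts. If every interval of $\ell$ steps contains the intervals of at most $c\ell$ items, then EDF with $c$ items per step serves every item within its interval. The same holds for preemptive jobs at speed $c$, with total length in place of the number of items.

**Description of the algorithm.** Let $n^*$ be the largest power of two that is at most $B/2$, with $n^*=\infty$ if $B=\infty$. A *block* is an interval of steps $(z-n,z]$, where $n\le n^*$ is a power of two and $z$ is a positive multiple of $n$. Any two blocks are nested or disjoint.

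The block $I(p)$ of a packet $p$ is the longest block that contains $r(p)$ and whose length $n$ satisfies $2n-2\le d(p)-r(p)$. The packets with the same block $(z-n,z]$ form a *batch*. Its *service window* is $[z,z+n-1]$, which lies inside the window of each of its packets.

Each batch has a *list*. Lists are bookkeeping and take no buffer space. Being sent or being dropped from the buffer does not remove a packet from its list. The algorithm has an integer parameter $v\ge1$, and in step $t$ it does the following.

1. Each arriving packet joins the list of its batch. For every block $(z-n,z]$ containing $t$, the list is cut down to its $5n-(z-t)$ heaviest packets. This number is the *capacity* of the list. If $t=z$, the list is now final and its packets are *selected*.
2. Stored and arriving packets that are on no list are discarded. If more than $B$ packets remain, the $B$ heaviest are kept.
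3. Every selected packet is given a *due step* in its service window, by a rule specified later. The stored packets due at $t$ are sent, and so are the $v$ heaviest of the other stored packets.

No packet expires in the buffer. In Section 3 we will split each batch into several batches with their own lists, and *refuse* some packets on arrival, so that they never join a list. The lemmas of this section allow both changes.

**Simple properties.** We first bound what OPT can accept.

**Lemma 1** *(i) OPT sends at most $B+b-a$ packets released in $[a,b]$. (ii) Let $J=(z-n,z]$ be a block and $t\in J$. OPT sends at most $5n-(z-t)$ packets $p$ with $I(p)\subseteq J$ and $r(p)\le t$.*

*Proof.* (i) At most $b-a$ of these packets are sent before step $b$. The others are all in the buffer after the arrival stage of step $b$.

(ii) If $n=n^*$, then $B<4n$ and (i) applies. Otherwise each such packet has $d(p)-r(p)<4n-2$, so it is sent in $(z-n,t+4n]$. □

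Fix a threshold $\theta>0$ and call a packet *heavy* if its weight is at least $\theta$. Let $\mathrm{ALG}_\theta$ and $\mathrm{OPT}_\theta$ be the numbers of heavy packets sent by the algorithm and by OPT. Integrating these numbers over $\theta$ gives the total weights.

Let $h_X(t)$ be the number of heavy packets on list $X$ after step $t$. For $t$ in the block of $X$,

$$h_X(t)=\min\{\,h_X(t-1)+\text{number of heavy packets joining at }t,\ \ \text{capacity at }t\,\}.\tag{1}$$

So $h_X$ never decreases. We say that $X$ earns $h_X(t)-h_X(t-1)$ *credits* at $t$. We call $X$ *tight* at a step $t$ of its block if $h_X(t)$ equals the capacity. A step is *full* if $B$ heavy packets are stored after its arrival stage.

**Lemma 2** *There is a family of disjoint intervals $[a,b]$ such that every full step lies in one of them, each of them ends with a full step, their right ends are more than $B/v$ apart, and*

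$$\mathrm{ALG}_\theta\ \ge\ \sum_{[a,b]}\bigl(B+v(b-a)\bigr)+F,$$

*where $F$ is the number of credits earned at steps outside these intervals.*

*Proof.* Let $x(t)$ be the number of credits earned at $t$, let $s(t)$ be the number of heavy packets sent at $t$, and let $q(t)$ be the number still stored at the end of step $t$. Each heavy packet that newly appears on a list is available to be stored, and each one that leaves a list removes at most one stored packet. Hence

$$s(t)+q(t)\ge\min\{B,\ q(t-1)+x(t)\}.$$

In particular, $s(t)\ge x(t)+q(t-1)-q(t)$ if $t$ is not full.

Divide time into periods by cutting after every step with $q(t)=0$. In a period with no full step, the algorithm sends at least as many heavy packets as it earns credits.

Now take a period that starts at $a$ and whose last full step is $b$. For $a\le t<b$ we have $q(t)>0$, so $s(t)\ge v$. Also $s(b)=B-q(b)$. In the rest of the period the algorithm sends at least $q(b)$ heavy packets, plus one for each credit earned there. So these intervals $[a,b]$ have all the required properties except possibly the spacing.

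While two consecutive intervals $[a,b]$ and $[a',b']$ have $b'-b\le B/v$, replace them by $[a,b']$. The right side of the inequality does not increase, because $B+v(b'-a)\le2B+v(b-a)$. □

We call these intervals *congested*, and call the credits earned outside them *free*. If $B=\infty$ there are no congested intervals.

**Charging scheme.** We charge the heavy packets of OPT to congested intervals and to free credits.

**Lemma 3** *Let $\mathcal G$ be a set of batches in which no heavy packet is refused, and let $F_{\mathcal G}$ be the number of free credits earned by their lists. Then OPT sends at most $\sum_{[a,b]}(B+b-a)+F_{\mathcal G}$ heavy packets from $\mathcal G$.*

*Proof.* We consider only batches in $\mathcal G$ and only heavy packets. By (1), Lemma 1(ii) and induction on $t$,

$$h_X(t)\ \ge\ \text{number of OPT's packets in batch }X\text{ released by step }t.\tag{2}$$

So OPT's packets released before the first congested interval can be charged to credits earned before it. If there is no congested interval, we are done.

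Let $[a,b]$ be a congested interval, and let the next one start at $a'$, with $a'=\infty$ if there is none. Call a batch *old* if its block starts by step $b$, and *new* otherwise. Let $\tau$ be the last step in $(b,a')$ at which some old list $Y$ is tight, and put $\tau=b$ if there is no such step. We charge OPT's packets released in $[a,a')$ in three groups.

* At most $(B+b-a)+(\tau-b)$ are released in $[a,\tau]$. If $\tau>b$, the block of $Y$ contains both $b$ and $\tau$, and the capacity of $Y$ grows by $\tau-b$ between them. Since $Y$ is tight at $\tau$, it earns at least $\tau-b$ credits in $(b,\tau]$.
* No old list is tight in $(\tau,a')$. So every packet of an old batch released there earns a credit.
* By (2), the remaining packets of a new batch can be charged to credits that its list earns before $a'$. These are all earned after $b$.

The three groups use distinct credits, all earned in $(b,a')$. □

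If nothing is refused, Lemmas 2 and 3 with $v=1$ give $\mathrm{ALG}_\theta\ge\mathrm{OPT}_\theta$ for every $\theta$. There are $\lfloor\log B\rfloor$ block lengths, and service windows of equal length are disjoint. A final list has at most $5n$ packets, so we can make five of them due in each step of its service window.

**Theorem 1** *For every finite $B\ge2$ there is a deterministic 1-competitive algorithm of speed $5\lfloor\log B\rfloor+1$.*

## 3 A Doubly Exponentially Small Loss

If many block lengths are busy for long, the algorithm selects far more packets than OPT can send. This surplus pays for ignoring lighter packets for a while. To keep the algorithm busy, the adversary must therefore keep raising the weights. We show that each further constant amount of load requires it to square their range.

**Description of the algorithm.** Fix an integer $m\ge0$ and put

$$L=2^m,\qquad K=50(m+1),\qquad v=K+1.$$

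The *class* of a packet $p$ is $\lfloor\log w(p)\rfloor$, and its *band* is $\lfloor\mathrm{class}/L\rfloor$. A batch now consists of the packets with the same block and the same band. A block $J$ is *small* if $|J|\le B/v$. We say that $p$ is *inside* an interval $T$ if $I(p)\subseteq T$. We add three rules to the batch algorithm.

* An arriving packet $p$ is refused if some small block $J\supseteq I(p)$ has at least $40|J|$ packets inside it that were selected in earlier steps, belong to the band of $p$, and have class at least that of $p$.
* Due steps are chosen separately for each band, by EDF on the service windows with $4K$ packets per step.
* In each step, let $\beta$ be the highest band with a stored packet that is due. Stored due packets of bands below $\beta-1$ are *skipped*, that is, discarded instead of sent.

The speed is $8K+v=9K+1$.

**Simple properties.** Fix a band, a block $J$ and a step $\tau$. At most one block of each length contains $\tau$. Hence

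$$\text{fewer than }10|J|\text{ selected packets }p\text{ of the band have }\tau\in I(p)\subseteq J.\tag{3}$$

**Lemma 4** *For every band and every interval $T$, at most $K|T|$ selected packets of the band are inside $T$ and have a small block. At most $2K|T|$ selected packets of the band are inside $T$ altogether.*

*Proof.* First count only selected packets with small blocks. We show by induction on $j$ that any $2^j$ consecutive classes of the band contribute at most $50(j+1)|T|$ packets inside $T$. The maximal small blocks in $T$ are disjoint, so we may assume that $T$ is a small block $J$.

Split the classes into a lower and an upper half. If $j=0$, regard the single class as upper. Let $\tau$ be the first step by which at least $40|J|$ upper packets inside $J$ have been selected. If there is no such step, let $\tau$ be the last step of $J$. There are three kinds of blocks in $J$.

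* Blocks containing $\tau$ contribute fewer than $10|J|$ packets, by (3).
* Blocks ending before $\tau$ contribute fewer than $40|J|$ upper packets. By induction they contribute at most $50j\,|J\cap(0,\tau)|$ lower packets.
* In blocks starting after $\tau$, all lower packets are refused, and if $j=0$ so are the upper ones. By induction these blocks contribute at most $50j\,|J\cap(\tau,\infty)|$ packets.

The total is at most $50(j+1)|J|$. Taking $j=m$ proves the first statement.

A block that is not small has length in $(B/v,B/2]$. There are at most $1+\log v$ such lengths, and each contributes at most $5|T|$ packets. Since $K\ge50$, we have $5(1+\log v)\le K$. □

Suppose that a service window lies in an interval $[x,y]$ of $\ell$ steps. Then its block lies in $(x-\ell,y]$. By Lemma 4, each band has at most $4K\ell$ selected packets with such service windows. So EDF gives every selected packet a due step in its service window, as required.

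**Charging scheme.** We now show that the surplus pays for the refused packets, even though some of it may be lost in overflows.

**Lemma 5** *If skipped packets are counted as sent, the algorithm sends at least as much weight as OPT.*

*Proof.* With this convention the lemmas of Section 2 apply. Call a small block $J$ *$i$-saturated* if some band has at least $40|J|$ selected packets of class at least $i$ inside $J$. Such a block is also $(i-1)$-saturated. Let $u_i$ be the total length of the maximal $i$-saturated blocks. As the input is finite, the $u_i$ are bounded and vanish for large $i$.

Fix $\theta\in(2^{i-1},2^i]$. Every heavy packet has class at least $i-1$, and every packet of class at least $i$ is heavy. Let $\mathcal G$ consist of the batches whose block lies in no $(i-1)$-saturated block. No heavy packet of these batches is refused. By Lemma 1(ii), OPT sends at most $5u_{i-1}$ packets from other batches. So Lemma 3 gives

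$$\mathrm{OPT}_\theta\le\sum_{[a,b]}(B+b-a)+F_{\mathcal G}+5u_{i-1}.\tag{4}$$

Take a maximal $i$-saturated block $J$ and a band that makes it saturated. The batches of this band with blocks in $J$ are not in $\mathcal G$, and their lists earn at least $40|J|$ credits. We bound how many of these credits are not free.

A block that meets a congested interval $[a,b]$ either contains $a$ or $b$, or lies in $(a,b)$. Since $|J|\le B/v$, the block $J$ contains at most one right end of a congested interval, and hence at most two left ends. By (3), blocks containing these ends account for at most $30|J|$ credits. By Lemma 4, blocks in $J\cap(a,b)$ account for at most $K|J\cap(a,b)|$ credits. Summing over the disjoint blocks $J$ gives

$$F\ge F_{\mathcal G}+10u_i-K\sum_{[a,b]}(b-a).$$

Since $v=K+1$, this inequality, Lemma 2 and (4) yield

$$\mathrm{ALG}_\theta-\mathrm{OPT}_\theta\ge10u_i-5u_{i-1}.$$

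The integral of the right side over all $\theta>0$ is $5\sum_i(2^iu_i-2^{i-1}u_{i-1})=0$. □

It remains to bound the skipped weight. In a step with highest due band $\beta$, the algorithm really sends a packet of weight at least $2^{\beta L}$. The weight skipped in this step is at most

$$4K\sum_{g\ge1}2^{(\beta-g)L}\le8K\,2^{-L}\,2^{\beta L}.$$

So the total skipped weight is at most $8K2^{-L}$ times the weight really sent. If all weights lie within a factor $2^L$, they fall in two consecutive bands and nothing is skipped.

**Theorem 2** *For every $2\le B\le\infty$ and every integer $m\ge0$, there is a deterministic algorithm of speed $450(m+1)+1$ with competitive ratio at most $1+400(m+1)2^{-2^m}$. It is 1-competitive on inputs whose weights lie within a factor $2^{2^m}$ of each other.*

**Jobs of arbitrary length.** The same rule works for preemptive jobs on one processor with no buffer limit. A job has a real window $[r,d]$ and a length at most $d-r$, and it pays its value only if it is completed. Classes and thresholds now refer to *density*, the value per unit length. There are no bands.

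Use real blocks $(z-n,z]$, where $n=2^j$ for any integer $j$ and $z$ is a multiple of $n$. All blocks count as small. The block of a job contains $r$ and satisfies $2n\le d-r<4n$. The jobs that OPT completes inside a block $J$ then have total length at most $5|J|$.

Refuse a job if, for some block $J$ containing its block, the previously selected jobs inside $J$ of at least its class have total length at least $10|J|$. At time $z$, select the unrefused jobs of the batch in order of decreasing density, until their total length reaches $5n$ or none is left. The selected length is less than $9n$. Run EDF on the service windows $[z,z+n]$.

Suppose the input spans at most $2^m$ consecutive classes. Repeat the induction of Lemma 4 with total lengths in place of counts. The constant in (3) becomes 18 and the constant 40 becomes 10, so the selected length inside any interval $T$ is at most $28(m+1)|T|$. Hence EDF completes all selected jobs at speed $56(m+1)$.

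Define saturation with $10|J|$, and fix $\theta\in(2^{i-1},2^i]$. In a batch contained in no $(i-1)$-saturated block, we select either all heavy jobs or heavy length at least $5n$. In both cases this is at least OPT's heavy length in the batch. In the other batches, we select heavy length at least $10u_i$ and OPT completes at most $5u_{i-1}$. The difference integrates to at least zero, as in Lemma 5.

**Theorem 3** *For preemptive jobs on one processor with no buffer limit and densities within a factor $\alpha$, there is a deterministic 1-competitive algorithm of speed $56(\lceil\log(1+\log\alpha)\rceil+1)$.*

## 4 The Leading Constant for Ratio 1

We return to packets and finite $B$, and reduce the constant 5 in Theorem 1 to $1+o(1)$. For packets with short windows we use only about half of the blocks, with a fixed capacity close to $2n$. The growing capacities of their lists are replaced by one shared reserve list.

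**Description of the algorithm.** Let $v=2$ and let $D\ge2$ be a power of two. There are no bands and no refusals. Write $\sigma=d(p)-r(p)$. A packet is *short* if $2D\sigma\le n^*$, and *long* otherwise.

Long packets are batched and given due steps as in Section 2. Their blocks are longer than $n^*/(8D)$, so they need speed $O(\log D)$.

For a short packet, let $z$ be the integer in $[r(p),d(p)-\lfloor\sigma/D\rfloor]$ that is divisible by the largest power of two, and call this power $e$. If $e\le2D\sigma$, put $n=e$. Otherwise let $n$ be the least power of two greater than $\sigma$. The packet joins the *short batch* of the block $(z-n,z]$. The list of this batch has the fixed capacity $\lfloor2n+4n/D\rfloor$, and its service window is $[z,z+\lfloor n/(2D^2)\rfloor]$. Due steps for all short batches are chosen together by EDF.

Blocks of length $n^*$ are called *epochs*. The *level* of a step is the least stored weight if $B$ packets are stored after its arrival stage, and is 0 otherwise. A step is a *record* if its level is positive and exceeds all earlier levels in its epoch.

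After a record $\rho$ we open an empty *reserve list*. It stays open up to and including the next record or the last step of the epoch, whichever comes first. Its capacity at step $t$ is $t-\rho$. While it is open, a packet cut from the list of a short batch with $z\le\rho+2n$ moves to the reserve list. If the weight of this packet exceeds the level of $\rho$, it is lowered to that level. The reserve list is then cut down to its capacity, keeping the heaviest packets. All of this is part of item 1 of the algorithm. From then on we use the lowered weights, which can only understate the algorithm's gain.

A stored reserve packet becomes *ready* at the last step $z$ of its block. In each step, separately for the current and the previous epoch, we also send the $16D^2$ ready packets of that epoch with the shortest blocks.

**Simple properties.** We check that the lists are large enough and that all deadlines are met.

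**Lemma 6** *Let $p$ be a short packet with block $(z-n,z]$. Then $r(p)$ lies in this block, and*

$$z+\lfloor n/(2D^2)\rfloor\le d(p)<z+n+4n/D.$$

*Moreover, $n=1$, or $z$ is an odd multiple of $n$, or $z$ is a multiple of $Dn$.*

*Proof.* If $\sigma=0$, then $n=1$ and the claims are immediate. Otherwise $n\le2D\sigma\le n^*$, and the lower bound follows from $d(p)\ge z+\lfloor\sigma/D\rfloor$.

The interval from which $z$ was chosen contains no multiple of $2e$. So $z$ is an odd multiple of $e$, and the interval lies in $(z-e,z+e)$. If $e\le2D\sigma$, this gives $r(p)>z-n$ and $\sigma(1-1/D)<2n$. Hence $\sigma<4n$ and $d(p)<z+n+4n/D$.

If $e>2D\sigma$, then $\sigma<n\le2\sigma$. So the window of $p$ lies in $(z-n,z+n)$. Also $Dn<e$, so $Dn$ divides $z$. □

By Lemma 6, OPT sends no more packets from a short batch than the capacity of its list. Thus (2) holds for short batches too.

Consider the short batches whose service windows lie in a given interval of $\ell$ steps. Each has $n<2D^2\ell$. Those with $n=1$ select at most $4\ell$ packets. For each $n\ge2$ there are at most $\ell/(2n)+\ell/(Dn)+2$ of them, and they select at most $(1+2/D)^2\ell+8n$ packets. Summing over $n$ shows that EDF succeeds at speed

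$$\lceil(1+2/D)^2\log B\rceil+32D^2+4.$$

**Lemma 7** *No reserve packet expires in the buffer.*

*Proof.* At a record, every stored packet is heavier than the level of the previous record in the epoch. So the stored reserve packets of one epoch always belong to a single reserve list.

Let $p$ be a ready packet with block $(z-n,z]$, on the list opened at $\rho$. For each length $n'\le n$, at most two blocks end in $(\rho,\rho+2n']$. When such a block ends, the list has at most $2n'$ packets. So fewer than $8n$ packets of this list with block length at most $n$ ever become ready.

The service window of $p$ ends by the end of the next epoch and has more than $n/(2D^2)$ steps. It therefore offers more than $8n$ transmissions to the epoch of $p$, and $p$ leaves the buffer in time. □

**Charging scheme.** Fix $\theta$, and let reserve lists earn credits like all other lists. Lemma 2 holds with the same proof, where $x(t)$ is the net increase in the number of heavy packets on all lists. We adapt the proof of Lemma 3.

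Let $[a,b]$ and $a'$ be as in that proof, and let $\rho$ be the last record up to $b$ in the epoch of $b$. Since $b$ is full, so is $\rho$. Right ends of congested intervals are more than $B/2\ge n^*$ apart, so $\rho$ cannot lie in an earlier congested interval. Hence $\rho\ge a$.

Let $R$ be the reserve list opened at $\rho$. Heavy packets remain heavy when they move to $R$. No step in $(b,a')$ is full, so $R$ is open at all steps of $(b,a')$ in the epoch of $b$.

Let $\tau$ be the maximum of $\min\{2b-a,\,a'-1\}$ and of all steps in $(b,a')$ at which $R$ or an old long list is tight. We again charge OPT's heavy packets released in $[a,a')$ in three groups.

* At most $B+\tau-a$ are released in $[a,\tau]$. If this exceeds $B+2(b-a)$, then $R$ or an old long list is tight at $\tau$. That list earns at least $\tau-b$ credits in $(b,\tau]$, which cover the excess.
* Let $t\in(\tau,a')$. A heavy arrival at $t$ in an old long batch earns a credit, as before. An old short batch with an arrival at $t$ has a block containing both $b$ and $t$. So $n>t-b>b-a\ge b-\rho$, and $z<b+n<\rho+2n$. Heavy packets cut from its list therefore move to $R$, which is open and not tight. Thus each heavy arrival in such a batch yields a credit, either for its own list or for $R$.
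* Packets of new batches are charged to the credits of their own lists, by (2).

It follows that $\mathrm{OPT}_\theta\le\sum_{[a,b]}(B+2(b-a))+F\le\mathrm{ALG}_\theta$. The total speed is $\log B+O(D^{-1}\log B+D^2)$, and we choose $D=\Theta((\log B)^{1/3})$.

**Theorem 4** *For every finite $B\ge2$ there is a deterministic 1-competitive algorithm of speed $\log B+O((\log B)^{2/3})$.*

## 5 Lower Bounds

The bounds in this section hold for randomized algorithms against an oblivious adversary, even if the online algorithm has an infinite buffer.

Call a set of packets *locally feasible* if, for every step $t$, the packets whose windows contain $t$ number at most $B$ and can all be scheduled at speed 1. If weights rise steeply with deadlines, an online algorithm cannot afford to miss any packet of such a set.

**Lemma 8** *Suppose a locally feasible set has $N>kH$ packets, all with windows in $[1,H]$. Put $M=2N^2$. Then no algorithm of speed $k$ is $(1+M^{-H})$-competitive, even on inputs whose weights lie within a factor $M^H$.*

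*Proof.* Give each packet $p$ the weight $M^{d(p)}$. The algorithm always misses a packet, so some packet $p$ is missed with probability at least $1/N$. Let $t=d(p)$ and delete all packets released after $t$. This does not affect the algorithm up to step $t$.

Let $W$ be the total weight of the packets whose windows contain $t$. OPT gains at least $W$, and $W\le NM^H$. All other packets have deadlines before $t$. So the expected gain of the algorithm is at most

$$W-\frac{M^t}{N}+NM^{t-1}=W-NM^{t-1}\le(1-M^{-H})W.$$

The claim follows because $(1+M^{-H})(1-M^{-H})<1$. □

Scaling the weights shows that an additive constant in the definition of competitiveness would not help.

**A nested instance.** Let $H=4^k\le B$. For each step $t\le H$, take one packet with window $[t,t]$. For each $n=2,4,\dots,H$, divide $[1,H]$ into intervals of length $n$, and take $n/2$ packets with each of these intervals as their window. This gives $N=(k+1)H\le8^k$ packets.

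Exactly $H$ of the windows contain a given step $t$. Send the packet with window $[t,t]$ at $t$, and send each group of $n/2$ packets in the half of its window that does not contain $t$. These halves are disjoint, so the set is locally feasible. Lemma 8 applies with $M\le2^{7k}$.

**Theorem 5** *If $B\ge4^k$, no algorithm of speed $k$ is $(1+2^{-7k4^k})$-competitive, even on inputs whose weights lie within a factor $2^{7k4^k}$.*

**A periodic instance.** Fix an integer $g\ge1$. Choose $n_0\ge2$ so that $g\log n\le n/(2g+2)$ for all $n\ge n_0$. Consider the numbers $\sigma_i=2^{i/g}$, for integers $i$, that lie in $[n_0,(B-1)/2]$. There are $Q\ge g\log B-O_g(1)$ of them.

Once every $g+1$ steps, release for each $i$ one packet with $d(p)-r(p)=\lfloor\sigma_i\rfloor$. After $T$ rounds there are $QT$ packets, with windows in $[1,(g+1)T+B]$.

To check local feasibility, fix a step $t$ and an interval of $n$ steps. We count the packets whose windows contain $t$ and lie in this interval. They have $\sigma_i<n$, so we may assume $n>n_0$, and at most $g\log n$ values of $i$ occur. For each $i$, their release times differ by at most $\min\{\sigma_i,n-\sigma_i\}$.

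The function $u\mapsto\max\{0,\min\{2^{u/g},\,n-2^{u/g}\}\}$ is unimodal, has maximum $n/2$, and has integral $gn$ over the real line. Its sum over the integers is therefore at most $gn+n/2$. So the number of packets is at most

$$g\log n+\frac{gn+n/2}{g+1}\le n.$$

Thus the packets whose windows contain $t$ can be scheduled at speed 1. Their windows lie in an interval of at most $B$ steps, so there are at most $B$ of them. If $k<Q/(g+1)$, Lemma 8 applies once $T$ is large. Since $g$ is arbitrary, we obtain the following.

**Theorem 6** *Every 1-competitive algorithm has speed at least $(1-o(1))\log B$ as $B\to\infty$.*

Finally, we combine the bounds. Let $0<\epsilon\le1/4$. By Theorem 5, a $(1+\epsilon)$-competitive algorithm of speed $k$ satisfies

$$\min\{\log B,\log\log(1/\epsilon)\}<2k+\log(7k)\le5k.$$

In the other direction, we use Theorem 1, or Theorem 2 with $m=\max\{5,\lceil\log\log(1/\epsilon)\rceil+1\}$. For this $m$ we have $400(m+1)2^{-2^m}\le2^{-2^{m-1}}\le\epsilon$. Together with Theorems 4 and 6, this proves our main result.

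**Theorem 7** *For a single buffer of size $2\le B\le\infty$ and for $0<\epsilon\le1/4$, the least speed of a $(1+\epsilon)$-competitive algorithm is $\Theta(\min\{\log B,\log\log(1/\epsilon)\})$. For finite $B$, the least speed of a 1-competitive algorithm is $(1+o(1))\log B$ as $B\to\infty$. Both statements hold for deterministic and for randomized algorithms.*

## 6 Conclusion

We have found the speed needed for ratio 1 up to lower-order terms, and the speed needed for ratio $1+\epsilon$ up to a constant factor. For the infinite buffer, our bounds place the coefficient of $\log\log(1/\epsilon)$ between $1/2$ and $450$. We have not tried to optimize it. Good ratios for a bounded buffer at small speeds, such as 2 or 3, would be of practical interest.

Our results do not narrow the gap $[1.618,2]$ at speed 1 left in [4]. They also do not cover multiple buffers, since Lemma 2 relies on an overflow always discarding the lightest packets in the whole switch.
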